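# Gaussian Multiple Access Channels with a One-Bit Receiver: Sharp Mass-Point Bounds and the Capacity Region at High Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters with average power limits share a Gaussian multiple access channel (MAC) whose receiver keeps only the sign of each sample. Rassouli, Varasteh and Gündüz showed that, given the time-sharing variable, five mass points for the user with the larger rate weight and three for the other suffice on the boundary of the capacity region. These numbers are lowered to three and two for all powers, and it is shown that neither can be lowered further in general. When both powers exceed an absolute constant, which is not computed, the whole capacity region is determined. Each boundary point then has a unique optimal input, which time-shares between antipodal signalling by one user and sparse ternary pulses from that user laid over an antipodal signal from the other. At high power, three mass points are necessary everywhere except at the two endpoints and on a short arc around the sum-rate point, whose size is found asymptotically.

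**Index Terms.** Multiple access channel, one-bit quantization, capacity region, mass points, time division.

## I. Introduction

A one-bit analog-to-digital converter (ADC) is cheap in energy, but it changes which signals should be sent. For a single user under an average power constraint, Singh, Dabeer and Madhow [4] prove that $K+1$ mass points suffice with a $K$-bin quantizer, and that antipodal signalling is optimal with a sign quantizer. Koch and Lapidoth [5] show that at low power a shifted threshold combined with rare large pulses does better.

The two-user channel with a sign quantizer is studied by Rassouli, Varasteh and Gündüz [1]–[3]. The main theorem of [2], in the form of its Proposition 3, concerns the maximization of $R_1+\lambda R_2$. It bounds the numbers of mass points of the two inputs, given the time-sharing variable, by $(5,3)$, $(3,3)$ and $(3,5)$ for $\lambda<1$, $\lambda=1$ and $\lambda>1$, respectively. Our comparisons are with this statement. It does not identify the optimal inputs or say how many points are really needed. The journal version [3] conjectures that time division with power control attains the sum capacity.

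We first lower the bounds to $(3,2)$ and $(2,3)$, and to $(2,2)$ for attaining the sum capacity. This step is a variant of the extreme-point method of [6], [4], [2], in which the time-sharing variable absorbs the power constraints. A saving of the same kind was announced for the single-user channel in [1]. For finite channels without costs, the corresponding sum-capacity bound appears in [7].

Our main contribution is to solve the remaining nonconvex problem exactly when the user with the larger weight has sufficiently high power. The optimal input is then unique and symmetric, and it has exactly three and two mass points in one of its time slots on nearly all of this part of the boundary. This proves that the new bounds are sharp. It also gives the whole capacity region when both powers are large.

Section II describes the model, and Section III states the results. Sections IV–VI prove them, with four lemmas deferred to the appendices. Section VII concludes.

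**Notations.** Rates are in nats. The binary entropy and binary divergence are $h$ and $D$, and $\operatorname{logit}t=\ln\frac t{1-t}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Q=1-\Phi$. The law $\delta_0$ is the point mass at zero, $\mathsf B(a)$ is uniform on $\{\pm a\}$, and $\mathsf T(p,a)$ has masses $p,1-2p,p$ at $-a,0,a$. Mass points are also called atoms. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ stays between positive constants.

## II. System Model and Preliminaries

The channel is memoryless, with output
$$Y=\mathbf 1\{X_1+X_2+Z\ge0\},$$
where $Z$ is standard normal and independent of the inputs. The users send independent messages under average power limits $P_1,P_2>0$.

A *pair* is a product law of $(X_1,X_2)$ with finite second moments. It has *type* $(n_1,n_2)$ if $X_i$ has at most $n_i$ support points. A *scheme* is a law $p_UF_{X_1|U}F_{X_2|U}$ with finite $U$ and $\mathbb EX_i^2\le P_i$. Its *slots* are the conditional pairs, with identical slots merged and slots of probability zero discarded. A scheme *achieves* the nonnegative rate pair $R=(R_1,R_2)$ if
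$$R_1\le I(X_1;Y|X_2,U),\quad R_2\le I(X_2;Y|X_1,U),\quad R_1+R_2\le I(X_1,X_2;Y|U).\tag{1}$$

**Proposition 1** ([2, Proposition 1 and Section IV]). The capacity region $\mathscr C(P_1,P_2)$, under average error probability, is the set of rate pairs achieved by schemes. It is compact and convex.

Let $\mathscr B_1$ be the set of points of $\mathscr C$ that maximize $R_1+\lambda R_2$ for some $\lambda\in[0,1]$. Define $\mathscr B_2$ by exchanging the users. By the *boundary* we mean $\mathscr B_1\cup\mathscr B_2$.

Define
$$\psi(s)=h(Q(s)),\quad \ell(s)=\operatorname{logit}\Phi(s),\quad \vartheta(s)=-\frac{\psi'(s)}{2s},\quad C(P)=\ln2-\psi(\sqrt P).$$
The function $\psi$ is even, with $\psi'=-\phi\ell$ and $\psi''=s\phi\ell-\phi^2/(\Phi Q)$. Since $Q(s)\sim\phi(s)/s$, as $s\to\infty$ we have
$$\ell\sim\frac{s^2}2,\quad \psi\sim2\vartheta\sim\frac{s\phi}2,\quad -\psi'\sim s\psi,\quad \psi''\sim s^2\psi,\quad \frac{\vartheta'}{\vartheta}\sim-s.\tag{2}$$

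## III. Main Results

**Theorem 1.** Let $P_1,P_2>0$, and let $R$ maximize $R_1+\lambda R_2$ over $\mathscr C(P_1,P_2)$, where $\lambda=\infty$ stands for maximizing $R_2$. Then $R$ is achieved by a scheme with at most four slots, each of type
$$\begin{cases}(3,2)&\lambda<1,\\ (3,2)\text{ or }(2,3)&\lambda=1,\\ (2,3)&\lambda>1.\end{cases}$$
Moreover, the sum capacity is attained by a scheme whose slots have type $(2,2)$.

To describe the optimal inputs, consider the following scheme:
$$(\mathsf B(A),\delta_0)\ \text{ with probability }1-\tau,\qquad (\mathsf T(p,a),\mathsf B(b))\ \text{ with probability }\tau.\tag{3}$$
Here $A,a,b>0$, $\tau\in[0,1]$, $0\le p<1/200$, and
$$(1-\tau)A^2+2\tau pa^2\le P_1,\qquad \tau b^2\le P_2.$$
Put $u=(1-2p)Q(b)+pQ(b-a)+pQ(b+a)$. Let $\mathscr R_1$ be the set of nonnegative rate pairs that satisfy, for some such parameters,
$$\begin{aligned}R_1&\le(1-\tau)C(A^2)+\tau\big[h(u)-(1-2p)\psi(b)-p\psi(a-b)-p\psi(a+b)\big],\\ R_2&\le\tau\,[\ln2-h(u)].\end{aligned}\tag{4}$$
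The right sides are $I(X_1;Y|X_2,U)$ and $I(X_2;Y|U)$ under (3). Thus the receiver first decodes user 2, treating the sign flips caused by the pulses as noise, and then decodes user 1. Define $\mathscr R_2$ by exchanging the users.

**Theorem 2.** There is an absolute constant $P_0$ such that, for $P_1\ge P_0$ and every $P_2>0$, each point of $\mathscr B_1$ is achieved by exactly one scheme, and that scheme has the form (3). Consequently,
$$\mathscr C(P_1,P_2)=\mathscr R_1\cup\mathscr R_2\qquad\text{whenever }P_1,P_2\ge P_0.$$

If $p=0$, then (3) is time division with power control. The next theorem says when this happens. Let
$$P=P_1+P_2,\qquad R^\circ=\frac{C(P)}P\,(P_1,P_2),\qquad \omega=\frac{32(\ln2)^2P_1P_2}{P^4}.$$

**Theorem 3.** For each $\eta\in(0,1)$ there is $P_0(\eta)\ge P_0$ such that the following holds for $P_1\ge P_0(\eta)$ and every $P_2>0$. The set $\mathscr B_1$ is an arc from $(C(P_1),0)$ to $R^\circ$, and for $R\in\mathscr B_1$:

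1. If $R_2\ge R_2^\circ-(1-\eta)\omega$, then $R$ is achieved by time division.
2. If $0<R_2\le R_2^\circ-(1+\eta)\omega$, then the only scheme achieving $R$ has a slot in which $X_1$ has exactly three atoms and $X_2$ has exactly two.

Since $\omega/R_2^\circ=O(P^{-2})$, the second range is nonempty. Hence neither entry of $(3,2)$ or $(2,3)$ in Theorem 1 can be reduced.

Time division already fails at moderate power.

**Proposition 2.** Let $P_1\ge2$ and $P_2>0$. For all sufficiently small $\tau>0$, the time-division point $\big((1-\tau)C(\frac{P_1}{1-\tau}),\ \tau C(\frac{P_2}\tau)\big)$ is not on the boundary.

**Remark 1.** The description in Theorem 3 cannot hold at all powers. By [5, Theorems 1 and 2], for small $P_1$ some shifted threshold gives a single-user rate above $C(P_1)$. If $P_2$ is large enough, user 2 can supply this shift by sending a constant.

## IV. Proof of Theorem 1

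By symmetry, assume from now on that $\lambda\in[0,1]$. For a pair $\pi$, let
$$v(\pi)=\big(I(X_1;Y|X_2),\ I(X_2;Y),\ \mathbb EX_1^2,\ \mathbb EX_2^2\big),\qquad J(\pi)=v_1+\lambda v_2-\theta_1v_3-\theta_2v_4.$$
Call a pair *optimal* for $(\lambda,\theta_1,\theta_2)$ if it maximizes $J$ over all pairs. Write $q=\Pr\{Y=1\}$ and $q(z)=\mathbb E\Phi(X_1+z)$.

**Lemma 1.** Let $\pi$ be a pair and $S\subset\mathbb R^2$ a finite set. There are finitely many pairs $\pi_i$ of type $(3,2)$ and convex weights $t_i$ such that $v(\pi)=\sum t_iv(\pi_i)$ and $\pi(\{s\})=\sum t_i\pi_i(\{s\})$ for all $s\in S$.

*Proof.* The mean of an integrable random vector lies in the convex hull of its range. Hence any law can be replaced by a finitely supported one while keeping finitely many integrals unchanged.

Fix $F_{X_1}$. Make $F_{X_2}$ finitely supported while keeping $q$, $H(Y|X_2)$, $H(Y|X_1,X_2)$, $\mathbb EX_2^2$ and the masses on $S$. The laws on this support with the same $q$ form a polytope. On it, $v$ and the masses are affine, and each vertex has at most two atoms. Decompose $F_{X_2}$ into vertices.

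Now fix one such vertex, and treat $F_{X_1}$ in the same way, holding $q(z)$ fixed at the atoms $z$ of $X_2$. Then $H(Y)$ and $H(Y|X_2)$ are constant, so $v$ is again affine. There are at most two constraints besides normalization, so the vertices have at most three atoms. ∎

If $\theta_1,\theta_2>0$, an optimal pair of type $(3,2)$ exists. Indeed, Lemma 1 gives a maximizing sequence of this type, and its second moments are bounded. Along a subsequence the masses and positions converge, and atoms that escape to infinity lose their mass. The entropies converge, and the second moments are lower semicontinuous.

**Lemma 2.** Given $P_1,P_2>0$ and $\lambda\in[0,1]$, there are $\theta_1\in(0,(\ln2)/P_1]$ and $\theta_2\ge0$ with the following property. In every scheme that achieves a maximizer of $R_1+\lambda R_2$, all slots are optimal, and $\theta_i(P_i-\mathbb EX_i^2)=0$ for $i=1,2$.

*Proof.* Let $G(P_1,P_2)=\max_{\mathscr C}(R_1+\lambda R_2)$. By (1), this is the largest average of $v_1+\lambda v_2$ over the slots of a scheme. The function $G$ is concave and nondecreasing on $[0,\infty)^2$, with values in $[0,\ln2]$. A supergradient $(\theta_1,\theta_2)$ at $(P_1,P_2)$ therefore has $\theta_i\ge0$ and $\theta_1P_1+\theta_2P_2\le\ln2$. For every pair,
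$$J\le G(v_3,v_4)-\theta_1v_3-\theta_2v_4\le G(P_1,P_2)-\theta_1P_1-\theta_2P_2.$$
In a scheme attaining $G(P_1,P_2)$, the average of $J$ equals the right side plus $\sum_i\theta_i(P_i-\mathbb EX_i^2)$. This gives the stated property.

Finally, if $\theta_1=0$, then $J(\mathsf B(a),\delta_0)\to\ln2$ as $a\to\infty$, while $J<\ln2$ for every pair. No pair would be optimal, so $\theta_1>0$. ∎

Take a scheme achieving $R$. If $\lambda<1$, then $R$ is dominated by the corner $(I(X_1;Y|X_2,U),I(X_2;Y|U))$. Split every slot by Lemma 1, which preserves this corner and the powers. By Lemma 2, the resulting vectors $v$ lie on one hyperplane of $\mathbb R^4$. Carathéodory's theorem reduces their number to four.

If $\lambda=1$, then $R$ is a convex combination of the two corners of (1). Apply Lemma 1 to one corner and its mirror image to the other. The resulting rate–power vectors again lie on one hyperplane, so four suffice.

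To preserve only $I(X_1,X_2;Y)$ and the powers, it is enough to hold $q$ fixed in both steps of Lemma 1. This yields type $(2,2)$. ∎

## V. Proof of Theorem 2

Put $\mu=1-\lambda$, $\theta=\theta_1$ and $L=\lambda\operatorname{logit}q$. Optimal pairs are the minimizers of $\Delta=\lambda\ln2-J$, that is,
$$\Delta=\lambda[\ln2-h(q)]+\mathbb E\psi(X_1+X_2)-\mu\,\mathbb Eh(q(X_2))+\theta\,\mathbb EX_1^2+\theta_2\mathbb EX_2^2.\tag{5}$$
At a finitely supported optimal pair, differentiate (5) in the direction of a point mass, as in [2]. This shows that every atom of $X_1$ is a global minimizer of $f$, and every atom of $X_2$ is a global minimizer of $k$, where
$$\begin{aligned}f(x)&=\theta x^2+\mathbb E\big[\psi(x+X_2)+(L+\mu\operatorname{logit}q(X_2))\Phi(x+X_2)\big],\\ k(z)&=\theta_2z^2+\mathbb E\psi(X_1+z)-\mu h(q(z))+Lq(z).\end{aligned}\tag{6}$$

We study sequences of parameters $(\lambda,\theta,\theta_2)$ with $0<\theta\to0$, and suppress the index. By (2), the equation $\vartheta(A)=\theta$ has a unique large solution $A$, and $A\to\infty$. Define
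$$\epsilon=\theta A^2,\qquad \nu=\mu/\epsilon,\qquad \rho=\theta_2/\theta,\qquad \pi_A=(\mathsf B(A),\delta_0).$$
From (2),
$$\epsilon=e^{-(1+o(1))A^2/2},\qquad \psi(A)\sim2\theta,\qquad \psi(s)=O(\epsilon)\ \Longrightarrow\ \liminf|s|/A\ge1.\tag{7}$$

In Lemmas 3–6, assume that $\nu\to\nu_0\in[0,\frac32]$ and $\rho\to\rho_0\in[0,2]$. The function $\nu_0h(p)-8p$ has the unique maximizer $p^*=1/(1+e^{8/\nu_0})<1/208$. Its maximum is $\chi=\nu_0\ln(1+e^{-8/\nu_0})<0.01$. Both are read as zero if $\nu_0=0$. Set
$$T_1=1-\nu_0\ln2,\qquad T_2=\rho_0-\chi.$$
The index $j\in\{+,-\}$ is also used as a sign.

**Lemma 3.** Every sequence of optimal pairs of type $(3,2)$ has a subsequence that satisfies $\mathbb E\psi(X_1+X_2)=o(\epsilon)$ and is of one of two kinds.

- *First kind.* We have $T_1\le T_2$, and the law of $(X_1/A,X_2/A)$ tends to $(\mathsf B(1),\delta_0)$.
- *Second kind.* We have $T_2\le T_1$, and the law of $X_1/A$ tends to $\mathsf T(p^*,2)$. The input $X_2$ has atoms $z_+>0>z_-$ with masses $w_j\to\frac12$, and
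$$\liminf\frac{|z_j|}A\ge1,\qquad \frac{\theta_2z_j^2}{\epsilon}\to\rho_0,\qquad u_j:=\mathbb EQ\big(j(X_1+z_j)\big)\to p^*.$$

*Proof.* See Appendix A. ∎

The next three lemmas turn these limits into exact statements.

**Lemma 4.** A sequence of the first kind is eventually equal to $\pi_A$.

*Proof.* See Appendix B. ∎

For the second kind, let $M_j=-\operatorname{logit}u_j$, and consider the conditions
$$\text{(a)}\ \ \liminf\nu\ln A>0,\qquad\qquad \text{(b)}\ \ \nu\ln A\to0\ \text{ and }\ \rho\ge A^{-2}.$$

**Lemma 5.** Take a sequence of the second kind under (a) or (b). Eventually $X_1$ is supported on a point $x_0=o(A)$ and two points $x_0-j(b_j+c_j)$ of masses $p_j\ge0$, where $b_j=j(x_0+z_j)\sim A$ and $c_j\sim A$. Moreover,
$$L=o(\epsilon),\qquad \limsup\nu M_j\le8,\qquad \psi''(b_j)\asymp\epsilon(\rho+p_j).\tag{8}$$
Along the terms with $p_j>0$,
$$\nu M_j\to8,\qquad \psi''(c_j)\sim8\epsilon.\tag{9}$$
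Under (a), we also have $p_j\sim u_j\ge A^{-O(1)}$.

*Proof.* See Appendix C. ∎

**Lemma 6.** Under (a) or (b), two sequences of the second kind with the same parameters eventually coincide.

*Proof.* See Appendix D. ∎

**Proposition 3.** Let $0<\theta\to0$. The following statements hold eventually for optimal pairs of type $(3,2)$.

(i) If each term has $\nu>\frac32$ or $\rho>2$, the only such pair is $\pi_A$.

(ii) Suppose that $\nu\to\nu_0\le\frac32$, $\rho\to\rho_0\le2$, and (a) or (b) holds. Then there is at most one such pair other than $\pi_A$. It equals $(\mathsf T(p,a),\mathsf B(b))$ with $b\sim A$ and $p<1/200$. Along the terms where it exists with $p=0$, we have $\limsup\nu A^2\le16$. Along those with $p>0$, we have $\liminf\nu A^2\ge16$.

(iii) If $\nu\ln A\to0$ and $\rho<A^{-2}$, every such pair has $\mathbb EX_1^2\le5$.

*Proof.* (i) First let $(\nu,\rho)$ lie on one of the edges $\nu=\frac32$ or $\rho=2$ of the rectangle $[0,\frac32]\times[0,2]$. There $T_1<T_2$, since $1-\frac32\ln2<-0.03$ and $\chi<0.01$. By Lemmas 3 and 4, for $\theta$ below a threshold common to both edges, no pair of type $(3,2)$ other than $\pi_A$ is optimal. For $\rho>0$ an optimal pair of this type exists, so $J\le J(\pi_A)$ for all pairs. Letting $\rho\downarrow0$ extends this inequality to $\rho=0$.

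Increasing $\nu$ or $\rho$ cannot increase $J$, and it leaves $J(\pi_A)$ unchanged. So a pair that is optimal beyond the edges is also optimal on an edge. This proves (i).

(ii) By Lemmas 3 and 4, any sequence of such pairs different from $\pi_A$ has a subsequence of the second kind. Lemma 6 then gives uniqueness. The reflection $(X_1,X_2)\mapsto(-X_1,-X_2)$ preserves $J$, so the pair is symmetric, and Lemma 5 gives its form with $p\to p^*$. Finally, $u_j\ge(1-2p)Q(b)$ gives $M_j\le(1+o(1))A^2/2$, and $M_j\sim A^2/2$ if $p=0$. The last two claims follow from (8) and (9).

(iii) Suppose that $\sigma:=\mathbb EX_1^2/A^2>5/A^2$ along a subsequence. Here $T_2=0<T_1$, so we may take it to be of the second kind. Then
$$u_j\le\Pr\{|X_1|\ge A/2\}+Q(A/3)\le5\sigma.$$
Comparison with $(\delta_0,\mathsf B(A))$ gives $\Delta\le4\theta$, so $\sigma\le4/A^2+\nu\max_jh(u_j)$. In particular $\sigma\to0$, and $h(u_j)\le h(5\sigma)\le10\sigma\ln A$. Hence $\sigma\le\frac45\sigma+o(\sigma)$, a contradiction. ∎

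Now suppose that the first claim of Theorem 2 fails along a sequence with $P_1\to\infty$. Take the multipliers of Lemma 2, so that $\theta\to0$. A subsequence falls under (i), (ii) or (iii). By Lemmas 1 and 2, some optimal pair of type $(3,2)$ has $\mathbb EX_1^2\ge P_1$, which excludes (iii). So the optimal pairs of type $(3,2)$ are among $\pi_A$ and a single pair $\pi^*=(\mathsf T(p,a),\mathsf B(b))$.

Let $\pi$ be any optimal pair. Apply Lemma 1 with $S$ the set of atoms of $\pi_A$ and $\pi^*$. All the $\pi_i$ are optimal, so $\pi$ is a mixture of $\pi_A$ and $\pi^*$. In a proper mixture, the law of $X_1$ would depend on whether $X_2=0$. Since the inputs are independent, $\pi\in\{\pi_A,\pi^*\}$.

By Lemma 2, every scheme achieving $R$ therefore has the form (3), with the same two possible slots. It remains to determine $\tau$.

- If $\lambda=0$, then $\nu=1/\epsilon$, and (i) gives $\tau=0$.
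- If $0<\lambda<1$, then $R$ is the corner given by equality in (4), so $R_2$ determines $\tau$.
- If $\lambda=1$, then $\nu=0$, and (ii) gives $p=0$. The region (1) is a rectangle with vertex $R$, so $R_2$ again determines $\tau$.

This contradiction proves the first claim. The formula for $\mathscr C$ follows because every point of $\mathscr C$ is dominated by a point of $\mathscr B_1\cup\mathscr B_2$. ∎

## VI. Proofs of Theorem 3 and Proposition 2

Let $V(s)=C(s^2)-s^2\vartheta(s)$. Then $V'=-s^2\vartheta'$, and $V(s)\to\ln2$ as $s\to\infty$. If both $(\mathsf B(A),\delta_0)$ and $(\delta_0,\mathsf B(B))$ are optimal, stationarity in $A$ and $B$ and equality of the two values of $J$ give
$$\theta_1=\vartheta(A),\qquad \theta_2=\lambda\vartheta(B),\qquad V(A)=\lambda V(B).\tag{10}$$
Time division between these pairs at full power has
$$(1-\tau)A^2=P_1,\qquad \tau B^2=P_2,\qquad R_2=P_2\,C(B^2)/B^2.\tag{11}$$

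### A. Proof of Theorem 3

All limits are taken along an arbitrary sequence with $P_1\to\infty$.

For $\lambda=0$ we found $\tau=0$, so the maximizer is $(C(P_1),0)$. For $\lambda=1$ we found $p=0$. Both slots are then used, since $R^\circ$ is achievable and $C(P)>\max_iC(P_i)$. Now (10) gives $A=B$, so $R^\circ$ is the only maximizer. By convexity, $\mathscr B_1$ is an arc with one point for each $R_2\in[0,R_2^\circ]$.

Suppose that (10) and (11) hold with $A\le B\sim A$. Then $B^2-P=(P_1/A^2)(B^2-A^2)$ and $A^2\le P\le B^2$. Since $(C(t)/t)'\sim-(\ln2)/t^2$,
$$\frac{R_2^\circ-R_2}{\omega}=(1+o(1))\frac{A^2(B^2-A^2)}{32\ln2}.$$
Also $\mu V(B)=\int_A^B-s^2\vartheta'(s)\,ds$, so by (2),
$$\nu\ln2=(1+o(1))\Big(1-\frac{\vartheta(B)}{\vartheta(A)}\Big),\qquad \ln\frac{\vartheta(A)}{\vartheta(B)}=(1+o(1))\frac{B^2-A^2}2.$$
Consequently, whenever either side is bounded,
$$\frac{R_2^\circ-R_2}{\omega}=\frac{\nu A^2}{16}+o(1).\tag{12}$$

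For claim 2, note that $R_2>0$ forces $\tau>0$. Suppose that $p=0$. Lemma 2 gives $(1-\tau)A^2=P_1$, so both slots are used, and (10) and (11) hold with $B=b$. Proposition 3(ii) gives $B\sim A$ and $\limsup\nu A^2\le16$, while $\lambda\le1$ gives $B\ge A$. Then (12) contradicts $R_2^\circ-R_2\ge(1+\eta)\omega$.

For claim 1, define $B\ge\sqrt P$, $\tau$ and $A$ from the given $R_2$ by (11). Then $B^2-P=O(P_1/P^2)$ and $1-\tau\ge P_1/P$. Hence $B^2-A^2=(B^2-P)/(1-\tau)=O(1/P)$. Define $\lambda,\theta_1,\theta_2$ by (10). We get $\rho\to1$, and (12) gives $\limsup\nu A^2\le16(1-\eta)$.

An optimal pair of type $(3,2)$ exists for these parameters. By Proposition 3(ii), it is $\pi_A$ or $(\delta_0,\mathsf B(b))$, and in the latter case stationarity forces $b=B$. Thus $\max J=V(A)$. Every $R'\in\mathscr C$ therefore satisfies
$$R_1'+\lambda R_2'\le V(A)+\theta_1P_1+\theta_2P_2.$$
Time division as in (11) attains equality, so it achieves the point of $\mathscr B_1$ with the given $R_2$. ∎

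### B. Proof of Proposition 2

Suppose that the point is on the boundary along a sequence $\tau\to0$. Eventually $R^\circ$ has both a larger sum rate and a larger $R_2$, so the weight satisfies $\lambda<1$. By Lemma 2, (10) holds, with $A^2\to P_1$ and $B\to\infty$. For the slot $(\delta_0,\mathsf B(B))$, (6) reads
$$f(x)=\theta_1x^2+\mathbb E\psi(x+X_2)+\tfrac\mu2\,\ell(B)\,[\Phi(x+B)-\Phi(x-B)].$$
Dividing $f(B+\sqrt B)\ge f(0)$ by $B^2$ gives $4\theta_1\ge\mu-o(1)$. By (10), in the limit this says
$$A^2+\psi(A)/\vartheta(A)\le4\ln2\qquad\text{at }A=\sqrt{P_1}.$$
However, $\psi\ge Q\ell$ and $Q(A)\ge A\phi(A)/(1+A^2)$. The left side is thus at least $A^2+2A^2/(1+A^2)\ge10/3>4\ln2$, a contradiction. ∎

## VII. Conclusion

Three mass points for one user and two for the other, in each time slot, achieve the boundary of the one-bit Gaussian MAC at all powers, and these numbers cannot be reduced in general. When both powers are sufficiently large, the capacity region is given by (4) and its mirror image, and the optimal inputs are unique. The proof does not give a numerical value for $P_0$, and it does not identify the optimal inputs at low power.

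## Appendix A: Proof of Lemma 3

### A. Passage to a noiseless problem

For the pairs $\pi_A$ and $(\mathsf T(p^*,2A),\mathsf B(A))$, the ratio $\Delta/\epsilon$ tends to $T_1$ and $T_2$, respectively. Optimal pairs therefore have $\limsup\Delta/\epsilon\le\min(T_1,T_2)$. By (5), it follows that $q\to\frac12$, $\mathbb E\psi(X_1+X_2)=O(\epsilon)$ and $\mathbb EX_1^2=O(A^2)$.

Pass to a subsequence along which all masses converge and all atoms divided by $A$ converge in $[-\infty,\infty]$. The limits $\xi_1,\xi_2$ of $X_1/A,X_2/A$ are independent, and $\xi_1$ is almost surely finite. By (7), $|\xi_1+\xi_2|\ge1$ almost surely. The bit $Y_0=\mathbf 1\{\xi_1+\xi_2>0\}$ is uniform, and $H(Y|X_2)\to H(Y_0|\xi_2)$. With the convention $0\cdot\infty=0$, Fatou's lemma gives
$$T:=\mathbb E\xi_1^2+\rho_0\mathbb E\xi_2^2-\nu_0H(Y_0|\xi_2)\le\liminf\frac\Delta\epsilon\le\limsup\frac\Delta\epsilon\le\min(T_1,T_2).\tag{13}$$

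### B. Solution of the noiseless problem

Suppose first that $Y_0$ is a function of $\xi_1$. The atoms of $\xi_1$ then form two groups of mass $\frac12$ at distance at least 2. So $\mathbb E\xi_1^2\ge1$ and $T\ge T_1$. By (13), equality holds. Thus $\xi_1$ has law $\mathsf B(1)$, which forces $\xi_2=0$. This is the first kind.

Otherwise $\xi_2$ takes two values $\zeta_-<\zeta_+$, with masses $w_\pm>0$, and some atom of $\xi_1$ gives different outputs for the two. Hence $\zeta_+-\zeta_-\ge2$. Let $p_j=\Pr\{j(\xi_1+\zeta_j)<0\}$, and put
$$p=\tfrac12(p_++p_-),\qquad d=p_+-p_-,\qquad y=1-2p>0,\qquad y_j=1-2p_j=y-jd.$$
Uniformity of $Y_0$ means $w_+y_+=w_-y_-$. So $y_j>0$, $w_j=y_{-j}/(2y)$, and $\gamma:=4w_+w_-=1-d^2/y^2$.

The atoms of $\xi_1$ form three consecutive groups of masses $p_+,y,p_-$, separated by gaps of at least 2. Writing the variance as half the mean squared distance between two independent copies, we get
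$$\mathbb E\xi_1^2\ge8p-4d^2,\qquad \mathbb E\xi_2^2\ge\gamma.\tag{14}$$

We claim that $d=0$. Suppose not, so that $0<y<1$. Define
$$g(y)=\frac{\ln2-h(\frac{1-y}2)}y=\sum_{n\ge1}\frac{y^{2n-1}}{2n(2n-1)}.$$
The coefficients are nonnegative, so
$$\ln2-H(Y_0|\xi_2)=\frac{\gamma y}2\,[g(y_+)+g(y_-)]\ge\gamma\Big[\ln2-h(p)+\frac y2g''(y)d^2\Big].$$
Combining this with (14) gives $T-(1-\gamma)T_1-\gamma T_2\ge\gamma\,\Xi$, where
$$\Xi=\big[8p-\nu_0h(p)+\chi\big]+d^2\Big[\frac{\nu_0y}2g''(y)-\frac{(3+2y)(2y-1)}{y_+y_-}\Big].$$
By (13), $\Xi\le0$. The first bracket is nonnegative and vanishes only at $p=p^*$. If $y\le\frac12$, then $p\ge\frac14$ and $\Xi>0$. So $y>\frac12$.

Since $|d|\le2p=1-y$, we have $y_+y_-\ge2y-1$. The last fraction in $\Xi$ is therefore at most $5-4p$, and $\Xi\le0$ implies
$$\nu_0h(p)\ge8p-20p^2+16p^3.\tag{15}$$
Using $\nu_0\le\frac32$ and $h(p)\le p(1-\ln p)$, we obtain
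$$W(p):=6.5-20p+16p^2+1.5\ln p\le0.$$
On $[0.02,0.25]$, the function $W$ first increases and then decreases, because $pW'(p)=32p^2-20p+1.5$. Also $W(0.02)>0.2$ and $W(0.25)>0.4$. Hence $p<0.02$.

It follows that $h(p)<0.1$ and $y>0.96$, and (15) gives $\nu_0>76p$. The series for $g$ gives $g''(y)\ge\frac23\,y^3/(1-y^2)\ge y^3/(6p)$. Therefore
$$\frac{\nu_0y}2g''(y)>\frac{76\,(0.96)^4}{12}>5.$$
This makes $\Xi>0$, a contradiction.

So $d=0$, $w_\pm=\frac12$, and $T\ge8p+\rho_0-\nu_0h(p)\ge T_2$. By (13), equality holds. Thus $p=p^*$, and the first bound in (14) is tight, which means that $\xi_1$ has law $\mathsf T(p^*,2)$. Then $j\zeta_j\ge1$, with equality if $\rho_0>0$.

In both cases, all inequalities in (13) are equalities. Hence no nonnegative term of (5) has any slack in the limit. This gives $\mathbb E\psi(X_1+X_2)=o(\epsilon)$ and $\theta_2\mathbb EX_2^2/\epsilon\to\rho_0\mathbb E\xi_2^2$, from which the remaining claims follow. ∎

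## Appendix B: Proof of Lemma 4

### A. Location of the atoms

Choose atoms $x_\pm\sim\pm A$ of $X_1$, each of mass at least $\frac15$. Then $\mathbb E\psi(x_\pm+X_2)=o(\epsilon)$. The difference $\Phi(x_++z)-\Phi(x_-+z)$ lies between $0$ and $5\min\{q(z),1-q(z)\}$, so its product with $\operatorname{logit}q(z)$ is bounded. At $z=X_2$, the difference tends to 1 and the product tends to 0 in probability. Hence $f(x_+)=f(x_-)$ gives $L=o(\epsilon)$.

Evaluating $k$ at the heaviest atom of $X_2$ shows that $\min k/\epsilon\to-\nu_0\ln2$. Suppose that an atom $z$ has $|z|/A\to\zeta>0$ along a subsequence. If $\zeta<2$, then $k(z)/\epsilon\to\infty$ by (7). If $2\le\zeta\le\infty$, then $h(q(z))\to0$ and $\liminf k(z)/\epsilon\ge4\rho_0$. This is also impossible, because $T_1\le T_2$ excludes $\nu_0=\rho_0=0$. So all atoms of $X_2$ are $o(A)$.

It follows that $f(x)=\theta x^2+\mathbb E\psi(x+X_2)+o(\epsilon)$ uniformly in $x$, and that $\min f=f(x_+)\sim\epsilon$. By (7), all atoms of $X_1$ satisfy $|x|\sim A$.

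### B. Exact comparison

Eventually,
$$\psi(s)\ge\psi(A)-2\theta A(s-A)+\theta(s-A)^2\qquad\text{for }|s-A|\le A/2.\tag{16}$$
For $s\le A+2/A$, this follows from Taylor's theorem, since $\psi''\ge2\theta$ on $[A/2,A+2/A]$ by (2). For larger $s$, the right side is at most $\psi(A)-3\theta<0$.

Let $S=X_1+X_2$ and $\sigma=\operatorname{sgn}X_1=\operatorname{sgn}S$. Put
$$e^2=\mathbb E(|S|-A)^2+\mathbb E(|X_1|-A)^2,\qquad e\ge0.$$
Since $|S|=|X_1|+\sigma X_2$, we have $\mathbb EX_2^2\le2e^2$. Since $2q-1=\mathbb E[\sigma(1-2Q(|S|))]$, we have $|\mathbb E\sigma|\le2|2q-1|+4\phi(A/2)e$. Now (5), (16), independence and Pinsker's inequality give
$$\Delta-\Delta(\pi_A)\ge\frac\lambda2(2q-1)^2+\theta e^2-2\theta A\,|\mathbb E\sigma|\,|\mathbb EX_2|\ge(1-o(1))\Big[\frac12(2q-1)^2+\theta e^2\Big].$$
The last step uses $\theta A^2\to0$ and $A\phi(A/2)\to0$. Optimality forces $e=0$ and $q=\frac12$. Hence $X_2=0$, $|X_1|=A$ and $\mathbb E\sigma=0$. ∎

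## Appendix C: Proof of Lemma 5

By Lemma 3, the equality $k(z_+)=k(z_-)$ reads $L(1-u_+-u_-)=o(\epsilon)$. So $L=o(\epsilon)$. Put $K_j=\mu M_j+jL\ge-o(\epsilon)$ and $s_j(x)=j(x+z_j)$. After dropping an additive constant,
$$f(x)=\theta x^2+\sum_jw_j\big[\psi(s_j(x))-K_jQ(s_j(x))\big].\tag{17}$$

### A. Central atoms and pulses

Choose an atom $x_0=o(A)$ of mass at least $\frac14$. Then $\psi(s_j(x_0))=o(\epsilon)$. Also $u_j\ge Q(s_j(x_0))/4$, so $M_jQ(s_j(x_0))\to0$. Thus $\min f=f(x_0)=o(\epsilon)$. Evaluating (17) at $x=-z_j-jA$ gives
$$K_j\le(2+o(1))\,\theta(|z_j|+A)^2\le9\theta z_j^2.\tag{18}$$

Call an atom $x$ of $X_1$ a *$j$-pulse* if $s_j(x)<2$, and let $p_j$ be the total mass of the $j$-pulses. Every atom that is not a pulse is $o(A)$. To see this, choose $j$ with $jx\le0$, so that $|z_j|=|x|+s$ with $s=s_j(x)\ge2$. By (18) and $18Q(2)<\frac12$,
$$K_jQ(s)\le18\theta(x^2+s^2)Q(s)\le\tfrac12\theta x^2+O(\theta).$$
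Since $s_{-j}(x)\ge|z_{-j}|$, we also have $K_{-j}Q(s_{-j}(x))\le O(\theta)$. Therefore $o(\epsilon)=f(x)\ge\frac12\theta x^2-O(\theta)$, so $x=o(A)$.

### B. Size of $z_j$

Let $G_j(s)=\phi(s)(\ell(s)-K_j)$. Move $z_j$ to $z_j+jt$, and move every $j$-pulse $x$ to $x-jt$. The derivative of $\Delta$ at $t=0$ vanishes. With $E_j$ the event that $X_1$ is a $j$-pulse, this says
$$2\theta_2w_j|z_j|+2\theta\,\mathbb E[|X_1|;E_j]=w_j\mathbb E[G_j(s_j(X_1));E_j^c]+w_{-j}\mathbb E[G_{-j}(s_{-j}(X_1));E_j].\tag{19}$$
All arguments on the right are at least $|z_j|-o(A)$. Hence $\theta(\rho+p_j)\le e^{-(1-o(1))z_j^2/2}$.

Suppose that $|z_j|/A$ stays above a constant greater than 1 along a subsequence. Then both $\rho$ and $u_j\le p_j+Q(|z_j|-o(A))$ are at most $e^{-\kappa z_j^2}$ for some $\kappa>0$. This contradicts (b). It also gives $K_j\ge\frac\kappa2\nu A^2\,\theta z_j^2-o(\epsilon)$, which contradicts (18) under (a). So $|z_j|\sim A$, and (18) gives $\limsup\nu M_j\le8$.

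### C. Remaining claims

At a $j$-pulse $x$, the relation $f(x)=o(\epsilon)$ now gives $\psi(s_j(x))=O(\epsilon)$. By (7), $s_j(x)\le-(1-o(1))A$, so $|x|\ge(2-o(1))A$. The same relation gives
$$\theta x^2\le w_jK_j+o(\epsilon)\le(4+o(1))\epsilon.$$
Thus $|x|\sim2A$ and $\nu M_j\to8$.

By (2), $f$ is strictly convex on the intervals of length $A/2$ centred at $0$ and $\pm2A$. Each of them therefore contains at most one atom, which gives the stated form of $X_1$. Writing $p_0=1-p_+-p_-$ and $d_j=b_++b_-+c_j\sim3A$, we have
$$u_j-p_j=p_0Q(b_j)-p_jQ(c_j)+p_{-j}Q(d_{-j})=O(e^{-A^2/3}).\tag{20}$$

Under (a), $M_j=O(1/\nu)=O(\ln A)$, so $p_j\sim u_j\ge A^{-O(1)}$. Under either condition, then, $\rho+p_j\ge A^{-O(1)}$. The terms of (19) with argument $d_\pm$ are thus negligible, and $|\psi'(b_j)|\asymp\theta A(\rho+p_j)$. Similarly, $f'=0$ at a $j$-pulse gives $|\psi'(c_j)|\sim8\theta A$. By (2), these are the remaining estimates in (8) and (9). ∎

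## Appendix D: Proof of Lemma 6

Call the two pairs $\pi$ and $\pi'$. Describe each by $c_\pm$ and
$$\mathbf y=(w_+,\xi,\beta_+,\beta_-,p_+,p_-),\qquad \xi=x_0/A,\quad \beta_j=b_j/A.$$
If a pulse is absent in one pair, copy its $c_j$ from the other. If it is absent in both, set $c_j=c_j'=A$. A dot denotes the value at $\pi'$ minus the value at $\pi$. Put
$$r=|\dot p_+|+|\dot p_-|,\quad t=r+|\dot w_+|,\quad m=|\dot u_+|+|\dot u_-|,\quad |\dot\beta|^2=\sum_j\dot\beta_j^2,\quad \Gamma=\sum_jp_j'\dot c_j^{\,2}.$$
We will bound $\Delta(\pi')-\Delta(\pi)$ from below by a positive definite form in these differences.

### A. Two scales

Let $\underline p$ and $\bar p$ be the smallest and largest of the four masses $p_\pm,p'_\pm$. Let $\bar u$ be the largest of $u_\pm,u'_\pm$. Set $\Lambda=\kappa A^2(\rho+\underline p)$, with $\kappa>0$ a small constant. By (2) and (8), for $b$ between $b_j$ and $b_j'$,
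$$A^2\psi''(b)/\epsilon\ge3\Lambda,\qquad A|\psi'(b)|/\epsilon=O(1),\qquad \psi(b)/\epsilon=o(1).\tag{21}$$
Set $N=\nu/\bar u$ under (a), and $N=A$ under (b). We claim that
$$300\le N\le A^{O(1)},\qquad N\Lambda\to\infty,\qquad \bar p=o(\Lambda),\tag{22}$$
$$\nu\sum_jw_j'D(u_j'\|u_j)\ge0.12\,Nm^2-o(\Lambda)|\dot\beta|^2.\tag{23}$$

Under (a), (9) shows that all four $u$'s equal $e^{-(8+o(1))/\nu}$ up to a bounded factor. Their ratios are $A^{o(1)}$, so $\Lambda\ge A^{2-o(1)}\bar u$. Also $u_j\le e^{-M_j}$ gives $N\ge\nu e^{7.99/\nu}$. This eventually exceeds 300, because the function is decreasing on $(0,2]$ and exceeds 308 at $\nu=\frac32$. So (22) holds. Under (b), it follows from $\Lambda\ge\kappa$ and $\bar p\to0$.

Since $D(u'\|u)\ge(u'-u)^2/(2\max\{u,u'\})$, (23) holds whenever $\nu/\bar u\ge N$. This covers (a). It also covers (b) if any pulse is present: then (9) gives $\nu\ge15/A^2$, while (9) and (20) make $\bar u$ smaller than any power of $1/A$. If no pulse is present, then $m=O(e^{-A^2/3})|\dot\beta|$, and (23) is trivial.

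Next, differencing (20) gives
$$r\le(1+o(1))m+O(e^{-A^2/3})(|\dot\beta|+\sqrt\Gamma).$$
Differencing $q=w_+(1-u_+)+w_-u_-$ gives $\dot q=(1-u_+'-u_-')\dot w_+-w_+\dot u_++w_-\dot u_-$. Hence $|\dot w_+|\le0.55\,m+2|\dot q|$. Together these yield
$$t^2\le3m^2+O(\dot q^2)+O(e^{-A^2/2})(|\dot\beta|^2+\Gamma).\tag{24}$$

### B. Linearization of the entropies

Obtain $F$ from $\Delta/\epsilon$ by replacing $h(q)$ and $h(u_\pm)$ with their tangent lines at the values belonging to $\pi$. Then $F$ and $\Delta/\epsilon$ have the same value and gradient at $\pi$. Since both pairs are optimal,
$$0=F(\pi')-F(\pi)+\frac\lambda\epsilon D(q'\|q)+\nu\sum_jw_j'D(u_j'\|u_j).\tag{25}$$
Let $\alpha_j=\beta_j+c_j/A$, and freeze $K_j$ at its value for $\pi$, so that $|K_j|/\epsilon\le8+o(1)$. Up to an affine function of $w_+$,
$$\begin{aligned}F={}&\xi^2+\sum_jp_j(\alpha_j^2-2j\xi\alpha_j)+\rho\sum_jw_j(\beta_j-j\xi)^2-\sum_j\frac{K_j}\epsilon w_jp_j\\&+\frac1\epsilon\sum_jw_j\big[p_0\psi(b_j)+p_j\psi(c_j)\big]+\frac1\epsilon\sum_jw_j\big[p_{-j}\psi(d_{-j})-K_j(u_j-p_j)\big].\end{aligned}$$
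By (20), the last term and its derivatives up to order three are $O(e^{-A^2/3})$ when $b_j,c_j\sim A$.

### C. Moving $\mathbf y$

Move linearly from $\mathbf y$ to $\mathbf y'$, with $c_\pm$ fixed. The initial derivative of $F$ is nonnegative, because $\pi$ minimizes $\Delta$. Along the segment, $\alpha_j\to2$, $\beta_j\to1$, $\xi\to0$ and $w_jp_0\ge\frac13$. Also $\psi(c_j)=o(\epsilon)$. Finally, $\rho_0\le1$, because $T_2\le T_1$ and $\chi\le\nu_0\ln2$.

Differentiate twice, use (21), and discard the nonnegative terms $2p_j\dot\beta_j^2$ and $2\rho w_j(\dot\beta_j-j\dot\xi)^2$. This gives
$$F''\ge2\dot\xi^2-(8+o(1))\,t|\dot\xi|-(16+o(1))\,r|\dot w_+|-o(t^2)+(1-o(1))\Lambda|\dot\beta|^2-O\big(|\dot\beta|(t+\bar p|\dot\xi|)\big).$$
We have $8t|\dot\xi|\le\dot\xi^2+16t^2$ and $16r|\dot w_+|\le4t^2$. With (22), it follows that
$$F''\ge\tfrac12\dot\xi^2+\tfrac12\Lambda|\dot\beta|^2-(21+o(N))\,t^2.\tag{26}$$
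The change in $F$ along the segment is at least half of this bound.

### D. Moving $c_\pm$

Now move $c_j$ to $c_j'$, with $\mathbf y'$ fixed. This is needed only if $p_j,p_j'>0$. The part of $F$ that depends on $c_j$ has the form $p_jg_j(c_j,\mathbf y)$, and optimality of $\pi$ gives $\partial_cg_j(c_j,\mathbf y)=0$. By (9), $|\psi'(c_j)|/\epsilon=O(1/A)$, so
$$|\partial_cg_j(c_j,\mathbf y')|=O(1/A)\,(t+|\dot\xi|+|\dot\beta|).$$
By (2) and (9), $\partial_c^2g_j\ge4-o(1)$ between $c_j$ and $c_j'$. The change in $F$ is therefore at least
$$\Gamma-O(\bar p/A^2)\,(t^2+\dot\xi^2+|\dot\beta|^2).\tag{27}$$

### E. Conclusion

Insert (23), (26), (27) and Pinsker's inequality into (25). The total negative coefficient of $t^2$ is at most $11+o(N)$ in size. By (24), it costs at most $(33+o(N))m^2\le(0.11+o(1))Nm^2$, together with terms that (22) makes negligible. Eventually,
$$0\ge\frac15\dot\xi^2+\frac\Lambda5|\dot\beta|^2+\frac\Gamma2+\frac N{200}m^2+\frac{\dot q^2}\epsilon.$$
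Every term must vanish. Then (24) gives $t=0$, so $\pi=\pi'$. ∎

## References

[1] B. Rassouli, M. Varasteh and D. Gündüz, "Capacity region of a one-bit quantized Gaussian multiple access channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2017, pp. 2633–2637.

[2] B. Rassouli, M. Varasteh and D. Gündüz, "Gaussian multiple access channels with one-bit quantizer at the receiver," arXiv:1703.02324, 2017.

[3] B. Rassouli, M. Varasteh and D. Gündüz, "Gaussian multiple access channels with one-bit quantizer at the receiver," *Entropy*, vol. 20, no. 9, art. 686, 2018.

[4] J. Singh, O. Dabeer and U. Madhow, "On the limits of communication with low-precision analog-to-digital conversion at the receiver," *IEEE Trans. Commun.*, vol. 57, no. 12, 2009.

[5] T. Koch and A. Lapidoth, "At low SNR, asymmetric quantizers are better," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013; arXiv:1201.2523.

[6] H. S. Witsenhausen, "Some aspects of convexity useful in information theory," *IEEE Trans. Inf. Theory*, vol. 26, no. 3, 1980.

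[7] Y. Watanabe and K. Kamoi, "A formulation of the channel capacity of multiple-access channel," arXiv:0708.1037, 2007, Theorem 1.
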